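# Trilateration without Labels: Logarithmically Many Generic Anchors or Slices Determine Every n-Point Cloud

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast transport distances between point clouds often keep only sorted lists: the distances to each of several anchors, or the projections on each of several directions. Sorting discards the information about which entries of different lists come from the same point. We ask how many lists are needed to lose nothing. We prove that, for almost every choice of more than $2(d+1)\log_2(2n)$ anchors in $\mathbb R^d$, the exact distance distributions determine *every* probability measure with at most $n$ atoms. More than $(d+1)\log_2(2n)$ anchors suffice if they are chosen generically on the moment curve. For linear slices in dimension $d\ge2$, the optimal number lies between $(d-1)\lfloor\log_2(2n)\rfloor$ and $d\log_2(2n)+1$. The previous upper bounds known to us were $O(\log n\log\log n)$ in the plane and $O(nd)$ in higher dimensions. For $d\ge2$ we also show that any $k$ anchors confuse two clouds of $(k+1)!/2$ points. The anchor bound is therefore optimal up to a factor $O(\log\log n)$ in fixed dimension, and it is optimal up to a constant when $n\le2^{d-1}$. As an application, the sorted variant of the QDOT distance is not a metric for any fixed set of quantile levels, whereas a variant with $O(d\log n)$ anchors is a metric on $n$-point shapes that satisfy QDOT's spanning condition.

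## 1 INTRODUCTION

Optimal transport on the line is solved by sorting, and many scalable geometric distances reduce to this case. Sliced Wasserstein distances sort linear projections (Bonneel et al., 2015), as do sorting-based permutation-invariant embeddings (Balan et al., 2022). The QDOT framework (Anonymous) uses distances to isometry-equivariant anchors. It justifies them by trilateration: a point of $\mathbb R^d$ is determined by its distances to $d+1$ affinely independent anchors. Its quasi-linear algorithm, however, sorts the distances to each anchor separately. Trilateration then no longer applies, because one does not know which distances belong together. For such a comparison to be a metric, one family of anchors must separate all pairs of clouds.

For linear projections this question goes back to Rényi (1952) and Heppes (1956): any $n+1$ directions determine $n$ points in the plane. Matoušek, Přívětivý & Škovroň (2008) showed that $k$ generic directions in the plane determine $2^{\Omega(k/\log k)}$ points, and that no $k$ directions determine more than $O(1.82^k)$. In general dimension, Dym et al. (2025) showed that $n(d-1)+1$ directions suffice and that $\Omega(d\log n)$ are necessary. To our knowledge, both gaps have remained open. Lifting to a paraboloid turns the linear upper bound into a bound of $nd+1$ anchors.

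A second line of work weakens the requirement. If the measure is fixed before the directions are drawn, then $d+1$ random directions determine it almost surely (Tanguy et al., 2024). Generic configurations are also determined by various kinds of unlabeled lengths (Boutin & Kemper, 2004; Gkioulekas et al., 2017; Gortler et al., 2019). These results allow exceptional clouds, so they do not yield metrics.

We allow no exceptional clouds. Only the anchors are generic, and the clouds may be chosen with full knowledge of them. The contributions are as follows.

**A Logarithmic Upper Bound.** $O(d\log n)$ generic anchors, or generic directions, separate all weighted clouds of at most $n$ points. For directions this closes both gaps above. The upper and lower bounds then agree up to rounding and the factor $d/(d-1)$.

**Lower Bounds for Anchors.** In dimension $d\ge2$, no finite family of anchors works for all $n$. An explicit configuration indexed by permutations shows that $(1-o(1))\ln n/\ln\ln n$ anchors are necessary. When $n\le 2^{d-1}$, $\Omega(d\log n)$ are necessary.

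**A Shape Metric Computed by Sorting.** The sorted QDOT algorithm can vanish on non-isometric weighted clouds even when its anchors span the space. Under the same spanning condition, we give a metric computed in $O(n\log^2n)$ real operations in fixed dimension.

## 2 PRELIMINARY

Throughout, $d\ge2$. Let $\mathcal P_n(\mathbb R^d)$ be the set of probability measures on $\mathbb R^d$ with at most $n$ atoms and arbitrary weights. For an anchor $a$ and a nonzero direction $\theta$, put

$$\phi_a(x)=\|x-a\|_2,\qquad \pi_\theta(x)=\theta\cdot x .$$

The push-forward $(\phi_a)_\#\mu$ is the *distance distribution* of $\mu$ from $a$. For uniform weights it carries the same information as the sorted list of distances.

**Definition 1 (Separating Families)** *Anchors $a_1,\dots,a_k$ are $n$-separating if the map $\mu\mapsto((\phi_{a_i})_\#\mu)_{i\le k}$ is injective on $\mathcal P_n(\mathbb R^d)$. Directions are $n$-separating if the same holds with $\pi_{\theta_i}$ in place of $\phi_{a_i}$. The least sizes of such families are denoted $k_{\rm anc}(n,d)$ and $k_{\rm dir}(n,d)$.*

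**Definition 2 (Generic and Moment Families)** *Anchors are generic if all their coordinates, taken together, are algebraically independent over $\mathbb Q$. Directions are generic if they are proportional to vectors $(1,b_i)$ such that all coordinates of the $b_i$ are algebraically independent. Given algebraically independent reals $t_1,\dots,t_k$, the moment anchors and moment directions in $\mathbb R^d$ are*

$$a_i=(t_i,t_i^2,\dots,t_i^d),\qquad \theta_i=(1,t_i,\dots,t_i^{d-1}).$$

Lebesgue-almost every tuple of reals is algebraically independent. Independent Gaussian anchors, and independent uniform directions, are therefore generic with probability one.

## 3 PROPOSED METHOD

### 3.1 COUNTING COLLISIONS

A point $x$ of a finite set $S$ *collides* in direction $\theta$ if $\theta\cdot x=\theta\cdot y$ for some other $y\in S$. If two different measures have the same projection, then every atom of their difference collides with another atom of it. The following bound is the core of the paper.

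**Theorem 1 (Collision Bound)** *Let $D\ge2$, let $S\subset\mathbb R^D$ have $N\ge1$ points, and let $\theta_1,\dots,\theta_k$ be directions in $\mathbb R^D$, where $k$ is arbitrary.*

*(1) For moment directions, some point of $S$ collides in at most $D\log_2N$ of the directions.*

*(2) For moment directions and for generic directions,*

$$\sum_{i=1}^k\big(N-|\pi_{\theta_i}(S)|\big)\le DN\log_2N. \tag{1}$$

For part (1), we view the points as polynomials and study the polynomial labelings of $S$ that respect every collision. Algebraic independence lets us differentiate the configuration with respect to a single $t_i$. This gives a labeling of low degree that respects all collisions except those in direction $i$, which it breaks. Multiplying by such labelings forces the rank of the low-degree labelings to grow exponentially, and this rank is at most $N$. Part (2) follows by specializing generic directions to the moment curve. The proof is in Appendix B.1.

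### 3.2 THEORETICAL RESULTS

**Theorem 2 (Trilateration without Labels)** *Let $\mu\ne\nu$ belong to $\mathcal P_n(\mathbb R^d)$. In a finite family of each type below, the number of members at which $\mu$ and $\nu$ have the same push-forward is at most the stated bound.*

| Family | Moment | Generic |
|---|---|---|
| Anchors | $(d+1)\log_2(2n)$ | $2(d+1)\log_2(2n)$ |
| Directions | $d\log_2(2n)$ | $2d\log_2(2n)$ |

*In particular, such a family is $n$-separating as soon as its size exceeds the bound.*

The proof is in Appendix B.2. The next result applies to all families, generic or not.

**Theorem 3 (Lower Bounds)** *Put $r=\lfloor\log_2(2n)\rfloor$ and $s=\min(r,d)$. In each case below, there are two different sets of $n$ points in $\mathbb R^d$ with the same $k$ sorted lists:*

*(1) any $k$ anchors, if $(k+1)!\le2n$;*

*(2) any $k$ anchors, if $k\le s(2d-s+1)/2$;*

*(3) any $k$ directions, if $k\le(d-1)r$.*

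Part (3) is the known cube construction (Matoušek et al., 2008; Dym et al., 2025), and part (2) adapts it to reflections. All three are proved in Appendix B.3. Theorems 2 and 3, with Stirling's formula, give the following.

**Corollary 1** *For all $d\ge2$ and $n\ge2$:*

*(1) **Directions.** $(d-1)\lfloor\log_2(2n)\rfloor<k_{\rm dir}(n,d)\le d\log_2(2n)+1$.*

*(2) **Anchors.** $(1-o(1))\ln n/\ln\ln n\le k_{\rm anc}(n,d)\le(d+1)\log_2(2n)+1$, where $o(1)$ refers to $n\to\infty$.*

*(3) **Anchors in High Dimension.** If $n\le2^{d-1}$, then $k_{\rm anc}(n,d)=\Theta(d\log n)$. If $n\to\infty$ and $\log n=o(d)$, then $k_{\rm anc}(n,d)\sim d\log_2n$.*

In particular, a sliced Wasserstein distance with more than $2d\log_2(2n)$ uniformly random slices is almost surely a metric on all of $\mathcal P_n(\mathbb R^d)$. The corresponding sorting embedding is injective with output dimension $O(nd\log n)$, in place of $O(n^2d)$.

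**Corollary 2** *Let $k>2(d+1)\log_2(2n)$.*

*(1) **Reconstruction.** For generic anchors and $\mu\in\mathcal P_n(\mathbb R^d)$, fewer than $2n$ points of $\mathbb R^d$ have all their $k$ anchor distances in the supports of the respective distance distributions. For fixed $d$, the measure $\mu$ can be recovered from these distributions in a number of real operations polynomial in $n$ and $k$.*

*(2) **Curved Spaces.** On the $d$-dimensional sphere and in $d$-dimensional hyperbolic space, almost every family of $k$ anchors is $n$-separating for the geodesic distance.*

The proof is in Appendix B.2.

Transcendental coordinates are not needed once $n$ and $k$ are fixed. By the Tarski–Seidenberg theorem, the non-separating families form a semialgebraic set defined over $\mathbb Q$. Above the thresholds of Theorem 2 this set has empty interior, so it lies in the zero set of a nonzero integer polynomial. Rational separating families are therefore dense.

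### 3.3 A SORTED METRIC ON SHAPES

We recall the anchors of QDOT. Fix a bandwidth $\sigma>0$ and levels $0<q_1<\dots<q_\ell<1$. For a centered measure $\mu$, let $r_j$ be the $q_j$-quantile of $\|x\|_2$, and put

$$w_j(x)=e^{-\sigma(\|x\|_2-r_j)^2},\qquad m_j^\mu=\frac{\int w_j(x)\,x\,d\mu}{\int w_j\,d\mu}.$$

A measure satisfies the *spanning condition* if, after centering, the vectors $m_1^\mu,\dots,m_\ell^\mu$ span $\mathbb R^d$. Two measures are *isometric* if a Euclidean isometry carries one to the other.

The metric theorems of the QDOT paper concern a single coupling shared by all anchors. Its quasi-linear Algorithm 2 couples each anchor separately and returns

$$\mathcal L(\mu,\nu)=\frac1\ell\sum_{j=1}^\ell\mathcal W_p\big((\phi_{m_j^\mu})_\#\mu,\ (\phi_{m_j^\nu})_\#\nu\big),$$

where $\mathcal W_p$ is the $p$-Wasserstein distance and $p\ge1$. Algorithm 1 below uses the same weighted means only to orient a family of moment anchors.

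---

**Algorithm 1** Sorted comparison with moment anchors

**Require:** $\mu,\nu\in\mathcal P_n(\mathbb R^d)$ satisfying the spanning condition, and fixed moment anchors $a_1,\dots,a_k$ with $k=\lfloor(d+1)\log_2(2n)\rfloor+1$.

1. Center $\mu$ and $\nu$, and compute the means $m_j^\mu$ and $m_j^\nu$.
2. Apply Gram–Schmidt to each list of means, skipping dependent vectors. Let $O_\mu$ and $O_\nu$ be the orthogonal matrices with the resulting columns.
3. For each $i$, sort the distances from $O_\mu a_i$ to the atoms of $\mu$, and from $O_\nu a_i$ to the atoms of $\nu$.
4. **Return** $\mathcal S(\mu,\nu)=\frac1k\sum_i\mathcal W_p\big((\phi_{O_\mu a_i})_\#\mu,\ (\phi_{O_\nu a_i})_\#\nu\big)$.

---

**Theorem 4 (Metric Property on Isometry Classes)**

*(1) For every $\sigma>0$ and every choice of $\ell\ge d$ levels, there are non-isometric finitely supported probability measures $\mu_+,\mu_-$ on $\mathbb R^d$, both satisfying the spanning condition, with $\mathcal L(\mu_+,\mu_-)=0$.*

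*(2) $\mathcal S$ is a metric on the isometry classes of measures in $\mathcal P_n(\mathbb R^d)$ that satisfy the spanning condition.*

The proof is in Appendix B.4.

**Computational Cost.** Steps 1 and 2 take $O(n\log n+\ell d(n+d))$ real operations. Steps 3 and 4 take $O(k(d^2+nd+n\log n))$. For fixed $d$ and $\ell$ the total is $O(n\log^2n)$.

## 4 CONCLUSION

Removing the labels from trilateration increases the number of generic anchors needed by at most a logarithmic factor, and an unbounded factor is unavoidable. For linear slices the optimal number is $\Theta(d\log n)$.

Two questions remain open. First, in fixed dimension we do not decide where $k_{\rm anc}$ lies between the orders $\log n/\log\log n$ and $\log n$. Second, our results concern exact data, and we give no bound on the sensitivity of reconstruction to noise.

## REFERENCES

N. Alon, M. Bucić, and L. Sauermann. Unit and distinct distances in typical norms. *Geometric and Functional Analysis*, 35, 2025.

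Anonymous. QDOT: An efficient quantile-weighted distance metric for geometric comparison via optimal transport. Manuscript.

R. Balan, N. Haghani, and M. Singh. Permutation invariant representations with applications to graph deep learning. arXiv:2203.07546, 2022.

N. Bonneel, J. Rabin, G. Peyré, and H. Pfister. Sliced and Radon Wasserstein barycenters of measures. *Journal of Mathematical Imaging and Vision*, 51, 2015.

M. Boutin and G. Kemper. On reconstructing $n$-point configurations from the distribution of distances or areas. *Advances in Applied Mathematics*, 32, 2004.

N. Dym, M. Wellershoff, E. Tsoukanis, D. Freeman, and R. Balan. Quantitative bounds for sorting-based permutation-invariant embeddings. arXiv preprint, 2025.

G. D. Forney. Minimal bases of rational vector spaces, with applications to multivariable linear systems. *SIAM Journal on Control*, 13, 1975.

I. Gkioulekas, S. J. Gortler, L. Theran, and T. Zickler. Determining generic point configurations from unlabeled path or loop lengths. arXiv:1709.03936, 2017.

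S. J. Gortler, L. Theran, and D. P. Thurston. Generic unlabeled global rigidity. *Forum of Mathematics, Sigma*, 7, 2019.

V. Guillemin and C. Zara. 1-skeleta, Betti numbers, and equivariant cohomology. *Duke Mathematical Journal*, 107, 2001.

V. Guruswami and S. Kopparty. Explicit subspace designs. *Combinatorica*, 36, 2016.

A. Heppes. On the determination of probability distributions of more dimensions by their projections. *Acta Mathematica Academiae Scientiarum Hungaricae*, 7, 1956.

S. Lang. *Algebra*, revised third edition. Springer, 2002.

J. Matoušek, A. Přívětivý, and P. Škovroň. How many points can be reconstructed from $k$ projections? *SIAM Journal on Discrete Mathematics*, 22, 2008.

A. Rényi. On projections of probability distributions. *Acta Mathematica Academiae Scientiarum Hungaricae*, 3, 1952.

E. Tanguy, R. Flamary, and J. Delon. Reconstructing discrete measures from projections. Consequences on the empirical Sliced Wasserstein distance. *Comptes Rendus Mathématique*, 362, 2024.

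## A ADDITIONAL BACKGROUND

**Derivations.** A derivation of a field $\mathbb K$ is an additive map $\partial:\mathbb K\to\mathbb K$ satisfying the Leibniz rule. Suppose that $\mathbb K$ is finitely generated over $\mathbb Q$ and contains algebraically independent elements $t_1,\dots,t_k$. Then for each $i$ there is a derivation with $\partial t_i=1$ and $\partial t_j=0$ for $j\ne i$. To obtain it, complete the $t_j$ to a transcendence basis, take the partial derivative in $t_i$, and extend it across the remaining finite separable extension (Lang, 2002, Chapter VIII, §5).

**Polynomial Matrices.** We use two elementary facts.

(F1) Substituting values for the variables of a polynomial matrix cannot increase its rank. If the entries have rational coefficients and the values are algebraically independent, the rank is unchanged. Both statements follow by looking at minors.

(F2) If a square matrix over $\mathbb R[t]$ has corank $c$ at $t=\tau$, then $(t-\tau)^c$ divides its determinant. Indeed, after a constant change of basis, $c$ of its columns vanish at $\tau$.

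**Related Techniques.** The algebra $A$ below is modeled on the equivariant cohomology ring of a graph (Guillemin & Zara, 2001), and its greedy basis follows the minimal bases of Forney (1975). Bounding a sum of coranks by the degree of a determinant is the method of Guruswami & Kopparty (2016). Passing from generic to special directions in a linear system appears in Matoušek et al. (2008). Inequality (1) resembles the bound of Alon et al. (2025) on unit distances in typical norms. There, each class of pairs has a single difference vector, whereas here the differences range over a hyperplane.

## B PROOFS

### B.1 PROOF OF THEOREM 1

We begin with moment directions. Identify $x=(x_0,\dots,x_{D-1})\in S$ with the polynomial $p_x(t)=\sum_jx_jt^j$, so that $\theta_i\cdot x=p_x(t_i)$. Write $x\sim_iy$ if $p_x(t_i)=p_y(t_i)$. Let $B_i\subseteq S$ be the set of points that collide in direction $i$, and put

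$$\kappa=\min_{x\in S}|\{i:x\in B_i\}|.$$

Part (1) asserts that $N\ge2^{\kappa/D}$.

Let $V=\mathbb R^S$, with pointwise multiplication. Let $U_i\subseteq V$ be the subalgebra of vectors that are constant on each class of $\sim_i$. Define

$$A=\{F\in V[t]:F(t_i)\in U_i\text{ for every }i\}.$$

The degree of $F\in V[t]$ is the largest degree of its coordinates. The set $A$ is closed under sums and products. It contains the all-ones vector and every multiple of $\prod_i(t-t_i)$. In particular, it spans $\mathbb R(t)^S$ over the field $\mathbb R(t)$.

The next lemma is the only step of part (1) that uses algebraic independence.

**Lemma 1 (Breaking One Direction)** *For each $i$ there is $v_i\in V[t]$, of degree at most $D-1$, such that:*

*(a) $v_i(t_j)\in U_j$ for every $j\ne i$;*

*(b) the vector $v_i(t_i)$ has different entries at $x$ and $y$ whenever $x\ne y$ and $x\sim_iy$.*

*In particular, $(t-t_i)v_i$ belongs to $A$ and has degree at most $D$.*

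**Proof.** Let $\mathbb K\subset\mathbb R$ be the field generated by the $t_j$ and the coordinates of the points of $S$. Choose a derivation $\partial$ of $\mathbb K$ with $\partial t_i=1$ and $\partial t_j=0$ for $j\ne i$. Apply it to $\mathbb K[t]$ coefficient by coefficient. This gives a derivation of $\mathbb K[t]$ that does not increase degrees.

Take $x\ne y$ and put $h=p_x-p_y$, which is nonzero. If $x\sim_jy$ for some $j\ne i$, then $t-t_j$ divides $h$. Since $\partial(t-t_j)=0$, it also divides $\partial^mh$ for every $m$.

If $x\sim_iy$, write $h=(t-t_i)^mg$ with $g(t_i)\ne0$ and $1\le m\le D-1$. Since $\partial(t-t_i)=-1$, the Leibniz rule gives

$$(\partial^mh)(t_i)=(-1)^m\,m!\,g(t_i)\ne0.$$

Let the $x$-coordinate of $v_i$ be $\sum_{m=1}^{D-1}\lambda_m\,\partial^mp_x$. Property (a) holds for every $\lambda\in\mathbb R^{D-1}$. Property (b) holds for all $\lambda$ outside finitely many proper linear subspaces. $\square$

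Choose $F_1,\dots,F_N\in A$ greedily: $F_l$ has the least degree, denoted $d_l$, among the elements of $A$ outside the $\mathbb R(t)$-span of $F_1,\dots,F_{l-1}$. Then $0=d_1\le d_2\le\dots\le d_N$. For integers $w\ge0$, put

$$R(w)=|\{l:d_l\le w\}|,\qquad \Sigma(w)=\sum_{l:\,d_l\le w}d_l .$$

By construction, every element of $A$ of degree at most $w$ lies in the $\mathbb R(t)$-span of $F_1,\dots,F_{R(w)}$.

The matrix with columns $F_1,\dots,F_N$ is invertible over $\mathbb R(t)$. We can therefore order its rows $x_1,\dots,x_N$ so that all leading principal minors are nonzero: expand a nonzero minor along its last column, move a row with nonzero cofactor to the end, and repeat.

Let $c_i(w)$ be the corank, at $t=t_i$, of the leading block of size $R(w)$. The determinant of this block is nonzero and has degree at most $\Sigma(w)$. By (F2),

$$\sum_ic_i(w)\le\Sigma(w). \tag{2}$$

**Lemma 2 (Growth)** *For every integer $w\ge0$,*

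$$\kappa R(w)\le\Sigma(w)+\Sigma(w+D). \tag{3}$$

**Proof.** Write $R=R(w)$ and $R'=R(w+D)$, and fix $i$. Let $E$ and $E'$ be the real spans of the vectors $F_l(t_i)$ for $l\le R$ and for $l\le R'$, respectively. Both lie in $U_i$. We bound from both sides the rank of the linear map

$$T_i:E\to V/U_i,\qquad u\mapsto v_i(t_i)\,u\bmod U_i .$$

*Upper bound.* For $l\le R$, the product $(t-t_i)v_iF_l$ lies in $A$ and has degree at most $w+D$. Hence $v_iF_l$ lies in the $\mathbb R(t)$-span of $F_1,\dots,F_{R'}$. The polynomial vectors

$$F_1,\dots,F_{R'},\ v_iF_1,\dots,v_iF_R$$

therefore have rank $R'$ over $\mathbb R(t)$. By (F1), the space $E'+v_i(t_i)E$ has dimension at most $R'$. Its subspace $E'$ lies in $U_i$ and has dimension at least $R'-c_i(w+D)$. Thus

$$\operatorname{rank}T_i\le c_i(w+D).$$

*Lower bound.* Let $u\in\ker T_i$ and $x\in B_i$, and choose $y\ne x$ with $y\sim_ix$. Both $u$ and $v_i(t_i)u$ have equal entries at $x$ and $y$, while $v_i(t_i)$ does not. Hence $u(x)=0$.

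It follows that $\operatorname{rank}T_i$ is at least the dimension of the restriction of $E$ to $B_i$. The leading $R\times R$ block has rank $R-c_i(w)$ at $t_i$. Deleting its rows outside $B_i$ lowers the rank by at most the number of rows deleted, so

$$\operatorname{rank}T_i\ge|B_i\cap\{x_1,\dots,x_R\}|-c_i(w).$$

Combine the two bounds and sum over $i$. Each of $x_1,\dots,x_R$ lies in at least $\kappa$ of the sets $B_i$, so (2) gives (3). $\square$

**Proof of part (1).** Put $Z(\rho)=\sum_{l=1}^N\rho^{d_l}$. Then $Z(0)\ge1$ and $Z(1)=N$. For $0<\rho<1$, multiply (3) by $(1-\rho)\rho^w$ and sum over $w\ge0$:

$$\kappa Z(\rho)\le\sum_ld_l\rho^{d_l}+\sum_ld_l\rho^{\max(d_l-D,0)}\le(1+\rho^{-D})\,\rho Z'(\rho).$$

Therefore

$$\ln N\ge\int_0^1\frac{Z'(\rho)}{Z(\rho)}\,d\rho\ge\kappa\int_0^1\frac{\rho^{D-1}}{1+\rho^D}\,d\rho=\frac{\kappa\ln2}{D}.\qquad\square$$

**Proof of part (2).** Denote the left side of (1) by $\delta_{\rm mom}(S)$ for moment directions, and by $\delta(S)$ for generic directions.

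Deleting a point lowers $\delta_{\rm mom}$ by exactly the number of directions in which that point collides. Repeatedly deleting the point supplied by part (1) gives, for every finite $T\subset\mathbb R^D$,

$$\delta_{\rm mom}(T)\le D\sum_{j=1}^{|T|}\log_2j. \tag{4}$$

This proves (1) for moment directions.

Now let $\theta_i=(1,b_i)$ be generic, and fix moment directions $\theta_1^*,\dots,\theta_k^*$. We use induction on $N$. The case $N=1$ is trivial. For $N\ge2$, consider the following linear system in unknowns $z_x\in\mathbb R^D$, indexed by $x\in S$:

$$\theta_i\cdot(z_x-z_y)=0\quad\text{for all }(i,x,y)\text{ with }\theta_i\cdot x=\theta_i\cdot y .$$

Its solutions include the constant maps and the map $z_x=x$, so its solution space has dimension greater than $D$. Keep the same triples $(i,x,y)$ and replace each coefficient vector $\theta_i$ by $\theta_i^*$. By (F1) the rank does not increase. There is therefore a nonconstant map $x\mapsto z_x$ such that

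$$\theta_i\cdot x=\theta_i\cdot y\ \Longrightarrow\ \theta_i^*\cdot z_x=\theta_i^*\cdot z_y. \tag{5}$$

Let $S_1,\dots,S_q$ be its level sets, where $q\ge2$, ordered so that their sizes satisfy $n_1\ge\dots\ge n_q$. Let $\zeta_1,\dots,\zeta_q$ be the corresponding values. Call $j$ *repeated for $i$* if $\theta_i^*\cdot\zeta_j=\theta_i^*\cdot\zeta_{j'}$ for some $j'<j$. Let $g_j$ be the number of indices $i$ for which $j$ is repeated. By (4), for each $h\le q$,

$$\sum_{j\le h}g_j=\delta_{\rm mom}(\{\zeta_1,\dots,\zeta_h\})\le D\sum_{j\le h}\log_2j .$$

Put $n_{q+1}=0$, multiply by $n_h-n_{h+1}\ge0$, and sum over $h$. Since $jn_j\le N$, we obtain

$$\sum_jg_jn_j\le D\sum_jn_j\log_2j\le D\sum_jn_j\log_2(N/n_j). \tag{6}$$

Fix $i$. By (5), the sets $\pi_{\theta_i}(S_j)$ for which $j$ is not repeated are pairwise disjoint. Hence

$$N-|\pi_{\theta_i}(S)|\le\sum_j\big(n_j-|\pi_{\theta_i}(S_j)|\big)+\sum_{j\text{ repeated for }i}n_j .$$

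Sum over $i$, apply the induction hypothesis to each $S_j$, and use (6):

$$\delta(S)\le D\sum_jn_j\log_2n_j+D\sum_jn_j\log_2(N/n_j)=DN\log_2N.\qquad\square$$

### B.2 PROOF OF THEOREM 2 AND COROLLARY 2

**Proof of Theorem 2.** Let $S$ be the support of $\mu-\nu$. It is nonempty and has $N\le2n$ points. Suppose that the projections of $\mu$ and $\nu$ agree in $m$ of the directions. In each such direction every point of $S$ collides, because a point alone in its fiber would give that fiber nonzero signed mass.

For moment directions, Theorem 1(1) gives $m\le d\log_2N$. For generic directions, each of the $m$ directions contributes at least $N/2$ to the left side of (1), so $m\le2d\log_2N$.

For anchors, use the injective lift $x\mapsto\hat x=(\|x\|_2^2,-2x)\in\mathbb R^{d+1}$. It satisfies

$$\phi_a(x)^2=(1,a)\cdot\hat x+\|a\|_2^2 .$$

Distance distributions from $a$ therefore agree exactly when the lifted measures have the same projection in direction $(1,a)$. Generic anchors give generic directions in $\mathbb R^{d+1}$, and moment anchors give moment directions. The previous paragraph now applies with $d+1$ in place of $d$. $\square$

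**Proof of Corollary 2.** (1) Let $T$ be the set of points described in the statement. It contains the support of $\mu$. If it contained $2n$ points, their lifts would have at most $n$ images in each direction. Inequality (1) would then give $kn\le(d+1)\,2n\log_2(2n)$, contrary to the assumption on $k$.

To list $T$, try the at most $n^{d+1}$ combinations of distances from the first $d+1$ anchors. These anchors are affinely independent, so each combination determines at most one point. Test that point against the remaining anchors.

By (1), every nonempty subset of $T$ has a point that is alone at its distance from some anchor. Otherwise each anchor would contribute at least half the size of the subset, which is too much. Start with $T$ and read the weight of such a point, possibly zero, from the corresponding distribution. Subtract this weight from all $k$ distributions, delete the point, and repeat.

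(2) On the unit sphere in $\mathbb R^{d+1}$, the distance to $a$ is $\arccos(a\cdot x)$. In the hyperboloid model it is $\operatorname{arcosh}(a_0x_0-\sum_{j\ge1}a_jx_j)$. Each is an injective function of a linear form on $\mathbb R^{d+1}$. For almost every family of anchors, all the ratios $a_j/a_0$ are algebraically independent. Theorem 2 for generic directions in $\mathbb R^{d+1}$ applies. $\square$

### B.3 PROOF OF THEOREM 3

In each case we construct two disjoint sets of equal size, at most $n$, with the same lists. Adding common points then brings their size to $n$.

**Proof of part (1).** Work in a fixed plane of $\mathbb R^d$, identified with $\mathbb C$. For a point of this plane, the distance to an anchor is determined by the distance to the orthogonal projection of that anchor. After discarding repetitions, which only lowers $k$, we may assume that the projections $\alpha_1,\dots,\alpha_k\in\mathbb C$ are distinct.

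Fix a complex number $c\ne0$ and complex numbers $u_0,\dots,u_k$ of modulus one. For each permutation $\tau$ of $\{0,\dots,k\}$, define

$$x_\tau=-\frac1{u_{\tau(0)}}\Big(c+\sum_{i=1}^k\alpha_iu_{\tau(i)}\Big). \tag{7}$$

For $1\le j\le k$ we have

$$|x_\tau-\alpha_j|=\Big|c+\sum_{1\le i\le k,\ i\ne j}\alpha_iu_{\tau(i)}+\alpha_j\big(u_{\tau(j)}+u_{\tau(0)}\big)\Big| .$$

This is unchanged when $\tau(0)$ and $\tau(j)$ are exchanged, and the exchange reverses the parity of $\tau$. The even and the odd permutations thus give the same list of distances to $\alpha_j$.

It remains to make the points distinct. View (7) as a Laurent polynomial in $u_0,\dots,u_k$. Its term of total degree $-1$ identifies $\tau(0)$. The other coefficients then identify $\tau$, because the $\alpha_i$ are distinct. Different Laurent polynomials take different values almost everywhere on the torus. For almost every choice of the $u_i$, we therefore obtain two disjoint sets of $(k+1)!/2$ points. $\square$

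**Proof of part (2).** Split the anchors into $s$ groups, where group $j$ has at most $d-j+1$ members. Successively choose a unit vector $e_j$ orthogonal to $e_1,\dots,e_{j-1}$ and to all differences of anchors in group $j$. This imposes at most $d-1$ independent linear conditions, so it is possible.

Let $H_j$ be a hyperplane with normal $e_j$ that contains group $j$. The normals are orthonormal, so these hyperplanes have a common point $o$. Split the $2^s$ points $o+\sum_j\varepsilon_je_j$, where $\varepsilon_j=\pm1$, according to the sign of $\prod_j\varepsilon_j$. Reflection in $H_j$ exchanges the two halves and fixes the anchors of group $j$. Each half has $2^{s-1}\le n$ points. $\square$

**Proof of part (3).** Split the directions into $r$ groups of at most $d-1$ members. Choose a nonzero vector $e_j$ orthogonal to group $j$, with lengths growing fast enough that the $2^r$ sums $\sum_j\varepsilon_je_j$ are distinct. Split these sums by the sign of $\prod_j\varepsilon_j$. Changing $\varepsilon_j$ exchanges the halves and preserves the projections in group $j$. $\square$

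### B.4 PROOF OF THEOREM 4

**Proof of part (1).** Put $w_j(x)=e^{-\sigma(\|x\|_2-j)^2}$. Let $\mathcal F$ be the span of the functions $1$, $x_i$, $w_j$ and $w_jx_i$, for $i\le d$ and $j\le\ell$. These functions are linearly independent, because $1,w_1,\dots,w_\ell$ are linearly independent functions of the radius. Choose a finite set $T=-T$ on which they remain linearly independent. Signed measures on $T$ can then realize any prescribed values of their integrals.

Choose a centrally symmetric, finitely supported probability measure that charges every point of $T$ and satisfies

$$\Pr(\|x\|_2<j)<q_j<\Pr(\|x\|_2\le j)\qquad(1\le j\le\ell).$$

It is obtained by putting suitable masses on the spheres of radii $1,\dots,\ell$ and very small masses on $T$. The strict inequalities persist under small changes in total variation, so the quantiles remain $r_j=j$ in everything that follows.

Perturb the weights on $T$ so that $\int w_jx$ becomes a small nonzero multiple of the $j$-th coordinate vector for each $j\le d$, while the other listed integrals stay fixed. The resulting probability measure $\mu_0$ is centered, charges every point of $T$, and satisfies the spanning condition. Let $m_1,\dots,m_\ell$ be its weighted means.

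Construction (7) gives nonzero finitely supported signed measures whose distance distributions from all the $m_j$ vanish. Their supports move to infinity as $|c|$ grows, so they span an infinite-dimensional space. Some nonzero element $\eta$ of this space annihilates $\mathcal F$. Choose a signed measure $\xi$ on $T$ with the same integrals on $\mathcal F$ as $|\eta|$. For small $\epsilon>0$, the measures

$$\mu_\pm=\mu_0+\epsilon\,(|\eta|-\xi\pm\eta)$$

are nonnegative and have the same integrals on $\mathcal F$ as $\mu_0$. They are therefore centered probability measures with weighted means $m_1,\dots,m_\ell$. Their difference is $2\epsilon\eta$, so $\mathcal L(\mu_+,\mu_-)=0$.

An isometry carrying $\mu_+$ to $\mu_-$ would fix the origin and every $m_j$, and would thus be the identity. Since $\eta\ne0$, no such isometry exists. $\square$

**Proof of part (2).** For centered $\mu$, put $\bar\mu=(O_\mu^\top)_\#\mu$. If $Q$ is orthogonal, the weighted means of $Q_\#\mu$ are $Qm_j^\mu$, and so $O_{Q_\#\mu}=QO_\mu$. Thus $\bar\mu$ depends only on the isometry class of $\mu$, and it belongs to that class. Moreover,

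$$\mathcal S(\mu,\nu)=\frac1k\sum_{i=1}^k\mathcal W_p\big((\phi_{a_i})_\#\bar\mu,\ (\phi_{a_i})_\#\bar\nu\big).$$

Symmetry and the triangle inequality follow from those of $\mathcal W_p$. Since $k>(d+1)\log_2(2n)$, Theorem 2 shows that $\mathcal S(\mu,\nu)=0$ exactly when $\bar\mu=\bar\nu$, that is, exactly when $\mu$ and $\nu$ are isometric. $\square$
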